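\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RRM}{\mathrm{RRM}}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\title{\textbf{Midpoint Crossings: A Short Convergence Proof\\ for Anchored Recursive Rank Matching}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive Rank Matching (RRM) is a transport surrogate built from repeated median cuts. For a density with values in $[m,M]$ on a box in $\mathbb R^d$, Zhang, Wang and Zhang state that the anchored empirical RRM tends to zero almost surely and has mean $O(n^{-\min(\alpha/2,1/4)})$, where $\alpha=-\frac1d\log_2(1-\frac m{2M})$. Their argument rests on a H\"older estimate that fails whenever $d\ge2$. We give a short, self-contained proof that measures the mass crossing each dyadic midpoint and sums a geometric series. It yields consistency in all cases, and the stated rate in all cases but one. For $d\ge2$ and $m<M$ the exponent improves to $(\alpha+1/d)/4$. In the remaining case, $d=2$ and $m=M$, we show that the stated rate is false and that the exact order is $n^{-1/4}\sqrt{\log n}$.
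\end{abstract}

\section{Introduction}

Exact optimal transport is expensive for large samples, so the Wasserstein distance is often replaced by the cost of a coupling that can be found by sorting. Recursive partitioning supplies such couplings: each measure is cut repeatedly into halves of equal mass, and pieces with the same binary address are matched \cite{nio}. The Recursive Rank Matching (RRM) distance of Zhang, Wang and Zhang \cite{zwz} is the $L_2$ cost of this matching when the cuts cycle through the coordinate axes.

The main statistical result of that paper \cite[Theorem~3.8]{zwz} concerns a measure $\mu$ with density $0<m\le f\le M$ on a box, and its empirical measure $\mu_n$ sorted along the tree of $\mu$. It asserts that $\RRM(\mu,\mu_n)\to0$ almost surely and that
\begin{equation}\label{eq:claim}
\E\,\RRM(\mu,\mu_n)=O\big(n^{-\min(\alpha/2,\,1/4)}\big),
\qquad
\rho:=1-\frac m{2M},\quad \alpha:=\frac1d\log_2\frac1\rho .
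\end{equation}
The argument given there passes through a pushforward lemma, a global H\"older estimate for the tree curve, the quantile formula for $W_1$, and convergence theorems for empirical measures in $W_1$. Two questions arise. The first is whether these steps can be avoided. The second is whether \eqref{eq:claim} always holds, since the tree curve is in fact discontinuous for $d\ge2$.

For the first question, we charge each matched pair to the cell at which its two addresses separate. The mass charged to a cell is at most the mass of that cell, and also at most the deviation of one binomial proportion from its mean. Summing over the cells gives both consistency and the rate. No regularity of the curve and no Wasserstein theory are used. The probabilistic estimates reduce to the strong law and the variance formula for coin tosses.

For the second question, this argument proves \eqref{eq:claim}, usually with a better exponent, unless $d=2$ and $m=M$. That case is the uniform distribution on a rectangle, and there \emph{the rate \eqref{eq:claim} is false}. Our upper bound has an extra factor $\sqrt{\log n}$, and we prove a matching lower bound. Thus we prove the theorem of \cite{zwz} in every case in which it is true, and its sharp replacement in the remaining one.

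Section~\ref{sec:related} describes earlier work and the ideas we take from it. Section~\ref{sec:method} sets up RRM and states the convergence theorem with its two lemmas. Section~\ref{sec:log} treats the exceptional case and is not needed for the convergence proof. Section~\ref{sec:conclusion} concludes, and the Appendix contains the proofs.

\paragraph{Notation}
We write $\D_h$ for the family of intervals $[(k-1)2^{-h},k2^{-h})$, $1\le k\le2^h$, and $\D:=\bigcup_{h\ge0}\D_h$. An interval $I$ has length $|I|$ and midpoint $c_I$. The set of dyadic rationals in $[0,1]$ is $\K$.

\section{Related work}\label{sec:related}

Three lines of work bear on our argument.

\subsection{Hilbert curve projection (HCP) distance}

Li, Meng, Xu and Yu \cite{hcp} sort a sample along a Hilbert curve fixed by the population, and obtain the rate $n^{-1/(2\max\{p,d\})}$ for the $L_p$ cost. The anchored RRM has the same form as their modified empirical distance. The Hilbert curve is $1/d$-H\"older, so errors in rank translate directly into errors in space. RRM instead visits cells in lexicographic order. For the uniform measure this is the Morton or Z-order, whose discontinuity is well known \cite{bhi}.

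\subsection{Median partitions}

Equal-mass partitions and their binary codes were used to construct transport maps by Nurbekyan, Iannantuono and Oberman \cite{nio}. A variant with Hilbert orientations is studied in \cite{himap}. The observation that a median cut leaves each child at most a fraction $\rho$ of the cut side is taken from \cite{zwz}, and we reprove it in one line. Averaging side lengths over all cells of a given depth is a standard device for median trees; see \cite[Chapter~20]{dgl} and \cite{ds,bd}.

\subsection{Multiscale transport bounds}

Sums over nested partitions, in which mass discrepancies are weighted by cell diameters, are a familiar way to bound $W_p$ \cite{dss,fg,wb}. Our Lemma~\ref{lem:cross} is modelled on them. Those bounds come from a coupling constructed for the purpose, so they do not control RRM, whose coupling is prescribed. To handle it we use the fact behind the classical formula $W_1=\int|F-G|$ on the line: a monotone coupling moves exactly the mass $|F(c)-G(c)|$ across a point $c$. The instance we need is proved in \eqref{eq:J}.

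\section{Proposed method}\label{sec:method}

Section~\ref{sec:rrm} recalls the construction of \cite{zwz} and bounds the size of its cells. Section~\ref{sec:stat} gives the crossing inequality and the convergence theorem.

\subsection{The mass-median partition and its tree curve}\label{sec:rrm}

\begin{assumption}[Density bounds]\label{ass}
The probability measure $\mu$ is supported on a compact axis-parallel box $Q\subset\mathbb R^d$, on which it has a density $f$ with $0<m\le f\le M<\infty$.
\end{assumption}

With $\rho$ and $\alpha$ as in \eqref{eq:claim}, put
\[
\Delta:=\diam Q,\qquad \gamma:=\alpha+\frac1d .
\]
Since $\frac12\le\rho<1$, we have $0<\alpha\le1/d$, with $\alpha=1/d$ exactly when $m=M$. In particular $\gamma\ge2\alpha$.

We index the cells by dyadic intervals, starting from $Q_{[0,1)}:=Q$. For $I\in\D_h$, cut the box $Q_I$ along coordinate $1+(h\bmod d)$ into two boxes of equal $\mu$-mass. The lower box, which includes the cut, is assigned to the left half of $I$, and the upper box to the right half. The cells of each depth partition $Q$, and $\mu(Q_I)=|I|$.

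\begin{lemma}[Size of the cells]\label{lem:cells}
Under Assumption~\ref{ass}, for every $h\ge0$,
\[
\max_{I\in\D_h}\diam Q_I\le\Delta\,\rho^{\lfloor h/d\rfloor},
\qquad
\sum_{I\in\D_h}(\diam Q_I)^2\le4\Delta^2\,2^{(1-\gamma)h}.
\]
\end{lemma}

The first bound makes the following definition meaningful, and the second determines the rate.

\begin{definition}[Tree curve and address]\label{def:curve}
For $t\in[0,1]\setminus\K$, let $T_\mu(t)$ be the single point of $\bigcap_{I\ni t}\overline{Q_I}$, where $I$ ranges over $\D$. The values of $T_\mu$ on $\K$ are arbitrary. The address of $x\in Q$ is $u(x):=\sum_{h\ge1}s_h(x)2^{-h}$, where $s_h(x)$ is $0$ or $1$ according as the depth-$h$ cell containing $x$ is a lower or an upper child.
\end{definition}

This is the curve of \cite{zwz}; we take closures only so that the intersection is never empty. Off $\K$ it is a uniform limit of step functions, so it is Borel measurable.

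\subsection{Convergence of the anchored empirical RRM}\label{sec:stat}

Let $x_1,x_2,\ldots$ be independent with law $\mu$, and let $\mu_n:=\frac1n\sum_{i\le n}\delta_{x_i}$. As in \cite{zwz}, set
\[
g_{\mu_n}(t):=\inf_{s\in\K,\ s\ge t}\mu_n\big(T_\mu([0,s])\big),
\qquad
g_{\mu_n}^{-1}(t):=\inf\{s\in[0,1]:g_{\mu_n}(s)>t\},
\]
and define the anchored empirical RRM by
\begin{equation}\label{eq:rrm}
\RRM(\mu,\mu_n)^2:=\int_0^1\big\|T_\mu(t)-T_\mu\big(g_{\mu_n}^{-1}(t)\big)\big\|_2^2\,dt .
\end{equation}

Every depth-$h$ cell has mass $2^{-h}$, so the digits $s_h(x_i)$ are independent fair bits. The addresses $U_i:=u(x_i)$ are therefore independent and uniform on $[0,1]$. Let
\[
F_n(c):=\frac1n\,\#\{i\le n:U_i\le c\}.
\]
Then $nF_n(c)$ is binomial with parameters $n$ and $c$.

\begin{lemma}[Midpoint-crossing inequality]\label{lem:cross}
Under Assumption~\ref{ass}, almost surely and for all $n$, we have $g_{\mu_n}=F_n$ and
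\begin{equation}\label{eq:cross}
\RRM(\mu,\mu_n)^2\le\sum_{I\in\D}(\diam Q_I)^2\,\min\big\{|I|,\ |F_n(c_I)-c_I|\big\}.
\end{equation}
\end{lemma}

The binomial deviation controls the coarse cells, and the mass $|I|$ controls the fine ones. The two are comparable when $|I|$ is about $n^{-1/2}$.

\begin{theorem}[Consistency and rate]\label{thm:main}
Under Assumption~\ref{ass}, $\RRM(\mu,\mu_n)\to0$ almost surely. Moreover, for $n\ge2$,
\[
\E\,\RRM(\mu,\mu_n)\le\big(\E\,\RRM(\mu,\mu_n)^2\big)^{1/2}\le C\Delta\,r_n(\mu),
\]
where $C$ depends only on $d$ and $m/M$, and
\[
r_n(\mu):=
\begin{cases}
n^{-1/4}, & d=1,\\
n^{-1/4}\sqrt{\log n}, & d=2\text{ and }m=M,\\
n^{-(\alpha+1/d)/4}, & \text{otherwise}.
\end{cases}
\]
In particular, \eqref{eq:claim} holds unless $d=2$ and $m=M$.
\end{theorem}

For $d\ge2$ and $m<M$, the exponent $(\alpha+1/d)/4$ is strictly larger than the one in \eqref{eq:claim}. It stays above $1/(4d)$ as $m/M\to0$, whereas $\alpha/2$ tends to zero. The two-sample statement follows just as in \cite[Corollary~3.9]{zwz}.

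\begin{corollary}[Two samples]\label{cor:two}
Let $\mu$ and $\nu$ each satisfy Assumption~\ref{ass}, and put
\[
\RRM(\mu,\nu):=\|T_\mu-T_\nu\|_{L_2[0,1]},\qquad
\RRM(\mu_n,\nu_n):=\|T_\mu\circ g_{\mu_n}^{-1}-T_\nu\circ g_{\nu_n}^{-1}\|_{L_2[0,1]}.
\]
Then $|\RRM(\mu_n,\nu_n)-\RRM(\mu,\nu)|$ tends to zero almost surely and has mean $O(r_n(\mu)+r_n(\nu))$.
\end{corollary}

\section{The jump phenomenon and the planar logarithm}\label{sec:log}

Section~\ref{sec:jump} explains why no H\"older estimate is available. Section~\ref{sec:lower} shows that the logarithm in Theorem~\ref{thm:main} cannot be removed.

\subsection{Jumps of the tree curve}\label{sec:jump}

Lemma~3.7 of \cite{zwz} asserts that $\|T_\mu(t)-T_\mu(t')\|_2\le C_d|t-t'|^\alpha$ for all $t,t'\in[0,1)$. Its proof uses the claim that two numbers sharing exactly $r$ leading binary digits are at least $2^{-r-1}$ apart. The numbers $\frac12\pm\varepsilon$, for which $r=0$, contradict this claim.

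The estimate itself fails for every $\mu$ satisfying Assumption~\ref{ass} with $d\ge2$. As $t\uparrow\frac12$ outside $\K$, the digits of $t$ begin $011\cdots1$, so $T_\mu(t)$ tends to the coordinatewise largest corner of $Q_{[0,1/2)}$. As $t\downarrow\frac12$ they begin $100\cdots0$, so $T_\mu(t)$ tends to the smallest corner of $Q_{[1/2,1)}$. The second coordinates of these corners differ by a full side of $Q$. For the uniform measure on $[0,1]^2$, the two limits are $(\frac12,1)$ and $(\frac12,0)$.

The statement of \cite[Theorem~3.8]{zwz} refers to this estimate. If it is read as an extra hypothesis, it forces $d=1$, which Theorem~\ref{thm:main} covers without exception.

\subsection{A matching lower bound}\label{sec:lower}

For the uniform measure on a square, the curve has a jump of squared size at least a constant times $|I|$ at the midpoint of each $I$ of even depth. Each such depth contributes about $n^{-1/2}$ to $\RRM^2$, and on the order of $\log n$ depths contribute. The next theorem makes this precise.

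\begin{theorem}[Exact order in the exceptional case]\label{thm:lower}
Let $\mu$ be uniform on an axis-parallel rectangle in $\mathbb R^2$. There are constants $C_1,C_2>0$ such that, for all large $n$,
\[
C_1\,n^{-1/4}\sqrt{\log n}\le\E\,\RRM(\mu,\mu_n)\le C_2\,n^{-1/4}\sqrt{\log n}.
\]
\end{theorem}

This measure satisfies Assumption~\ref{ass} with $m=M$, so that $\alpha=\frac12$ and \eqref{eq:claim} would give $O(n^{-1/4})$. The exception in Theorem~\ref{thm:main} is therefore necessary.

\section{Conclusion}\label{sec:conclusion}

Consistency and the convergence rate of the anchored empirical RRM both follow from the single inequality \eqref{eq:cross} and an elementary bound on the cells. The resulting rate matches or improves the one stated in \cite{zwz}, except when $d=2$ and $m=M$, where it gives the exact order.

\textit{Limitations and Future Work:} As in \cite[Theorem~3.8]{zwz}, the sample is sorted along the population tree, and we make no claim about trees built from the sample. We have also not determined the best exponent when $d\ge2$ and $m<M$.

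\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The first three proofs make up the whole convergence argument.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cells}}]
A child $R'$ of a cell $R$ keeps the fraction
\[
p=\frac{\vol R'}{\vol R}\ge\frac{\mu(R')/M}{\mu(R)/m}=1-\rho
\]
of the side being cut. The same holds for the other child. Hence $p$ and $1-p$ are both at most $\rho$, and $p^2+(1-p)^2\le\rho$. Each coordinate is cut at least $\lfloor h/d\rfloor$ times in the first $h$ steps, which gives the first bound.

Now sum the squares of the $j$th sides over all cells of one depth. A step that cuts coordinate $j$ multiplies this sum by at most $\rho$, and any other step doubles it. Adding over $j$ and using $\rho/2=2^{-d\gamma}\ge\frac14$, we get
\[
\sum_{I\in\D_h}(\diam Q_I)^2\le\Delta^2\,2^h(\rho/2)^{\lfloor h/d\rfloor}\le4\Delta^2\,2^{(1-\gamma)h}.\qedhere
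\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cross}}]
Almost surely, no $U_i$ lies in $\K$, and no $x_i$ lies on the boundary of a cell or in the countable set $T_\mu(\K)$. Then $T_\mu(t)=x_i$ holds exactly when $t\notin\K$ and $x_i\in Q_I$ for all $I\ni t$, that is, when $t=U_i$. Thus $\mu_n(T_\mu([0,s]))=F_n(s)$, and $g_{\mu_n}=F_n$ by right-continuity.

For $t\in[0,1)$, write $q(t):=g_{\mu_n}^{-1}(t)$. This is the smallest $U_i$, $i\le n$, with $F_n(U_i)>t$. In particular $q(t)\notin\K$, and for $I\in\D$ we have $q(t)<c_I$ if and only if $t<F_n(c_I)$. So the set
\[
J_I:=\{t\in[0,1):\text{exactly one of $t$ and $q(t)$ is less than $c_I$}\}
\]
is an interval with endpoints $c_I$ and $F_n(c_I)$, and
\begin{equation}\label{eq:J}
|J_I|=|F_n(c_I)-c_I|.
\end{equation}

Suppose that $t\notin\K$ and $q(t)\ne t$, and let $I$ be the smallest dyadic interval containing both numbers. They lie in different halves of $I$, so $t\in I\cap J_I$. Also, $T_\mu(t)$ and $T_\mu(q(t))$ both lie in $\overline{Q_I}$. Hence, for every $t\notin\K$,
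\[
\|T_\mu(t)-T_\mu(q(t))\|_2^2\le\sum_{I\in\D}(\diam Q_I)^2\,\mathbf 1_{I\cap J_I}(t).
\]
Integrating over $t$ gives \eqref{eq:cross}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
By the strong law, almost surely each of the countably many terms in \eqref{eq:cross} tends to zero. The terms are dominated by $(\diam Q_I)^2|I|$, which is summable by Lemma~\ref{lem:cells}. Hence $\RRM(\mu,\mu_n)\to0$ almost surely.

The variance of $F_n(c)$ is $c(1-c)/n$, so $\E|F_n(c)-c|\le n^{-1/2}$. Let $H:=\lceil\log_2\sqrt n\rceil$. In \eqref{eq:cross}, use the second entry of the minimum at depths $h<H$ and the first at depths $h\ge H$. Lemma~\ref{lem:cells} gives
\[
\frac{\E\,\RRM(\mu,\mu_n)^2}{4\Delta^2}
\le n^{-1/2}\sum_{h<H}2^{(1-\gamma)h}+\sum_{h\ge H}2^{-\gamma h}
=\begin{cases}
O(n^{-1/2}), & \gamma>1,\\
O(n^{-1/2}\log n), & \gamma=1,\\
O(n^{-\gamma/2}), & \gamma<1,
\end{cases}
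\]
with constants depending only on $\gamma$. We have $1/d<\gamma\le2/d$, with equality exactly when $m=M$. So these three cases are, in order, the three cases in the definition of $r_n(\mu)$. Taking square roots and applying Cauchy--Schwarz proves the stated bounds. The last assertion follows from $\gamma/4\ge\alpha/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:two}}]
By the triangle inequality in $L_2[0,1]$, the quantity in question is at most $\RRM(\mu,\mu_n)+\RRM(\nu,\nu_n)$. Apply Theorem~\ref{thm:main} to each term.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
The upper bound is part of Theorem~\ref{thm:main}. Translating and rescaling the axes preserves addresses and changes distances by bounded factors, so for the lower bound we may take $Q=[0,1]^2$. Every cut then bisects a side. If $t\notin\K$ has binary digits $b_1,b_2,\ldots$, the second coordinate of $T_\mu(t)$ is $\sum_{j\ge1}b_{2j}2^{-j}$.

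Keep the notation $q$ and $J_I$ from the proof of Lemma~\ref{lem:cross}. For $n\ge2$, put
\[
L:=\Big\lceil\tfrac18\log_2n\Big\rceil,\qquad
\mathcal A:=\bigcup_{0\le k<L}\D_{2k},\qquad
G:=\Big\{\sup_{0\le c\le1}|F_n(c)-c|\le\tfrac1{16}n^{-1/4}\Big\}.
\]
Then $\sum_{I\in\mathcal A}|I|=L$, and $|I|>n^{-1/4}$ for every $I\in\mathcal A$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} states that $\mathbb P(\sup_c|F_n(c)-c|>\varepsilon)\le2e^{-2n\varepsilon^2}$ for all $\varepsilon>0$. Thus $\mathbb P(G^c)\le2e^{-\sqrt n/128}$.

\medskip\noindent
\textbf{Step 1: the cost of a crossing.}
Assume that $G$ holds. Since $F_n(q(t)-)\le t<F_n(q(t))$, we have $|q(t)-t|\le\frac1{16}n^{-1/4}$ for all $t\in[0,1)$. Let $I\in\D_{2k}$ with $k<L$, and let $t\in J_I\setminus\K$. Then $t$ and $q(t)$ lie on opposite sides of $c_I$, each at distance less than $|I|/16$ from it. So $I$ is the smallest dyadic interval containing both, which shows that the sets $J_I\setminus\K$, $I\in\mathcal A$, are disjoint.

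After their $2k$ common digits, one of the numbers $t$ and $q(t)$ continues with $0111$ and the other with $1000$. The second coordinates of their images therefore differ by at least $2^{-k}(\frac34-\frac14)=\frac12|I|^{1/2}$. By \eqref{eq:J} and Jensen's inequality with the weights $|I|/L$,
\[
\RRM(\mu,\mu_n)^2\ge\frac14\sum_{I\in\mathcal A}|I|\,|F_n(c_I)-c_I|\ge\frac L4Z^2,
\qquad
Z:=\sum_{I\in\mathcal A}\frac{|I|}L\,|F_n(c_I)-c_I|^{1/2}.
\]
This holds almost surely on $G$, and $0\le Z\le1$ always. Hence
\begin{equation}\label{eq:Z}
\E\,\RRM(\mu,\mu_n)\ge\tfrac12\sqrt L\,\big(\E Z-2e^{-\sqrt n/128}\big).
\end{equation}

\medskip\noindent
\textbf{Step 2: the mass that crosses.}
For $c\in[\frac14,\frac34]$, let $Y:=\sqrt n\,(F_n(c)-c)$ and $v:=c(1-c)$. Then $\E Y^2=v\ge\frac3{16}$ and $\E Y^4\le3v^2+v/n\le1$. H\"older's inequality gives
\[
\E Y^2\le\big(\E|Y|^{1/2}\big)^{4/7}\big(\E Y^4\big)^{3/7},
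\]
so $\E|F_n(c)-c|^{1/2}\ge(\frac3{16})^{7/4}n^{-1/4}$. At each depth, at least half of the midpoints lie in $[\frac14,\frac34]$. Therefore $\E Z\ge\frac12(\frac3{16})^{7/4}n^{-1/4}$. Substituting this in \eqref{eq:Z} and using $L\ge\frac18\log_2n$ proves the lower bound for all large $n$.
\end{proof}

\end{document}
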